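# Extreme Treatment Effect: A Short Proof of Consistency and Bootstrap Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dose–response function $\mu(t)$ is often needed at treatment levels beyond those observed. Bodik (2024) estimates it in two steps, and his main theorem states that the estimator is consistent and that its bootstrap confidence bounds are valid. We give a short proof of these conclusions. One lemma on weighted regression quantiles covers a fixed threshold, a growing threshold and the bootstrap. The rest is Bayes' formula, the Cauchy–Schwarz inequality and the normal equations. As printed, all three parts of the theorem are false, because they omit conditions on which the original argument relies. We state these conditions and show by examples that none of them can be deleted.

**Keywords:** causal inference, extreme value theory, quantile regression, bootstrap

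## 1 Introduction

Many causal questions concern an exposure larger than any on record, such as an unprecedented rainfall. Bodik (2024), cited below as [B], proposed to fit a generalized Pareto distribution (GPD) to the tail of the treatment given the confounders. The response is then regressed on the treatment, adjusting only for the fitted parameters. Theorem 1 of [B] justifies this procedure. It consists of two consistency results (Theorems D.1 and D.2) and a bootstrap result (Theorem D.3).

The only earlier proof we know is the one in [B]. Besides three lemmas stated there, it uses the theory of intermediate regression quantiles (Chernozhukov, 2005), least squares asymptotics under Grenander conditions, the bootstrap theorems for quantile regression (Hahn, 1995) and least squares (Freedman, 1981), and the bootstrap delta method. Our proof uses none of these results. It needs one lemma, proved here, and three standard facts.

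The tools are classical. Adjusting for the parameters of the treatment distribution goes back to Rosenbaum and Rubin (1983) and Imai and van Dyk (2004). Our lemma follows the convexity method of Pollard (1991) and Hjort and Pollard (1993), with an identity of Knight (1998). Chernozhukov (2005) used that method in the tail, and Bose and Chatterjee (2003) used it with random weights. The expansion of a two-step estimator is as in Newey and McFadden (1994). Our contribution is the common treatment of all cases, a direct bound on the effect of the estimated threshold, and the counterexamples.

**We do not prove the statement exactly as printed in [B], because it is false.** We prove the same conclusions for the same estimators, with the missing conditions added.

Sections 2 and 3 give the notation and the framework. Section 4 states the result, and Section 5 gives a simple counterexample to the printed version. Appendix A contains the precise statements and their proofs, Appendix B proves the lemma, and Appendix C collects the remaining counterexamples.

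## 2 Problem statement, notation and preliminaries

The data are $n$ independent copies of $(X,T,Y)$. The confounders $X$ have support $\mathcal X\subseteq\mathbb R^d$. Given $X=x$, the treatment $T$ has a density, and its right endpoint $\tau_R$ does not depend on $x$. With potential outcomes $Y(t)$ and $Y=Y(T)$, put
$$\mu(t)=\mathbb E\,Y(t),\qquad \mu_x(t)=\mathbb E[Y(t)\mid X=x],\qquad m(t,x)=\mathbb E[Y\mid T=t,X=x].$$
Whenever $\omega_x=\lim_{t\to\infty}[\mu_x(t+1)-\mu_x(t)]$ appears, we assume as in [B] that $\tau_R=\infty$ and that the limit exists. We write $f_1\sim f_2$ if $f_1/f_2\to1$, and $f_1\asymp f_2$ if this ratio stays between two positive constants.

### 2.1 Weighted averages

Call random weights $w_1,\dots,w_n\ge0$ *admissible* if they sum to one, are independent of the data, and satisfy $\mathbb E\sum_i w_i^2=O(1/n)$. Write $P_w\varphi=\sum_iw_i\varphi(X_i,T_i,Y_i)$. Conditioning on $w$ gives
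$$\mathbb E\,P_w\varphi=\mathbb E\varphi,\qquad \operatorname{Var}(P_w\varphi)\le C\operatorname{Var}(\varphi)/n. \tag{1}$$
By truncation, $P_w\varphi\to\mathbb E\varphi$ in probability for each fixed integrable $\varphi$.

Uniform weights on the sample, or on half of it, are admissible. So are the relative frequencies of $j$ draws with replacement from $l$ indices when $j,l\ge\lfloor n/2\rfloor$, since then $\mathbb E\sum_i w_i^2\le1/j+1/l$.

### 2.2 Three standard facts

- **F1** (Bingham et al., 1987, Theorem 1.5.2). If $e$ is regularly varying at $0$ with index $\rho$, then $e(vp)/e(p)\to v^\rho$ as $p\downarrow0$, uniformly for $v$ in compact subsets of $(0,\infty)$.
- **F2** (Pollard, 1991, Section 6). If random convex functions on $\mathbb R^d$ converge in probability at each point to a finite deterministic function, then they converge uniformly on compact sets, in probability.
- **F3** (Bickel and Freedman, 1981, Theorem 2.1). Draw $j$ times with replacement from $l$ i.i.d. variables with variance $\sigma^2<\infty$. As $j,l\to\infty$, the conditional law of $\sqrt j\,(\text{resampled mean}-\text{sample mean})$ tends to $N(0,\sigma^2)$ in probability.

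## 3 The tail framework

Let $q\in(0,1)$ and $p=1-q$. Let $\tau(x)$ be the $q$-quantile of $T$ given $X=x$, and let $\theta(x)=(\tau(x),\sigma(x),\xi(x))$ be the GPD parameters above it. The function $g(t,s)=\mathbb E[Y\mid T=t,\theta(X)=s]$ is obtained from $m$ by Bayes' formula. We keep the numbering of [B].

**Assumption 1.** The laws of $T$ and $T\mid X$ lie in a max-domain of attraction.

**Assumption 2.** For each $x$, $\mu_x(t)\sim m(t,x)$ as $t\to\tau_R$.

**Assumption 4.** For each $s$ in the support of $\theta(X)$, $g(t,s)\sim\alpha(s)+\beta(s)t$ as $t\to\tau_R$.

## 4 Inference and estimation

The procedure estimates $\theta$, then estimates $\alpha$ and $\beta$ from the exceedances, and returns
$$\hat\mu(t)=\frac1n\sum_{i=1}^n\big\{\hat\alpha(\hat\theta(X_i))+\hat\beta(\hat\theta(X_i))\,t\big\}.$$
Its linear version has $\tau(x)=\tau^\top x$ and runs as follows.

1. Let $\hat\tau$ minimize $\sum_i h_q(T_i-b^\top X_i)$ over $b$, where $h_q(r)=r_+-pr$. Ties are broken without using the responses. Put $\hat s_i=\hat\tau^\top X_i$ and $S=\{i:T_i>\hat s_i\}$.
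2. Let $(\hat\alpha,\hat\beta)$ be the least squares coefficients of $Y_i$ on $(\hat s_i,\hat s_iT_i)$, $i\in S$. For $x^\star\in\mathcal X$, return $\hat\omega_{x^\star}=\hat\beta\,\hat\tau^\top x^\star$.

**Theorem 1** (precise statements in Appendix A). *The estimator $\hat\mu(t)$ converges in probability to a function tail-equivalent to $\mu$ (Theorem A.1). The estimator $\hat\omega_{x^\star}$ is consistent when $q_n\to1$ and $n(1-q_n)\to\infty$ (Theorem A.2). For fixed $q$, the bootstrap confidence bound for $\omega_{x^\star}$ is asymptotically valid (Theorem A.3).*

The conditions added to those of [B] are labelled (a1)–(c3). They correspond to steps of the original argument.

- Its lemma on integrals treats the tail equivalences as uniform and the integrands as having one sign. This gives (a1) and (a2).
- Its second consistency proof applies classical least squares theory to the exceedances, in a model that is exactly linear given $X$. Conditions (b1)–(b3) cover this model and also allow an asymptotically linear one.
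- Its bootstrap proof needs nondegenerate Gaussian limits. Conditions (c1)–(c3) provide them.

## 5 Illustration: a simple counterexample

Let $X=(1,W)$ with $W$ uniform on $[-1,1]$. Let $T$ be independent of $W$ with $P(T>t)=t^{-5}$ for $t\ge1$, and let $Y(t)=(2+W)t$. There is no confounding, the threshold does not depend on $x$, and $g(t,s)=2t$. All assumptions of Theorem D.2 in [B] hold.

By (4) below, the ratio of the estimated thresholds at any two points tends to one. Hence $\hat\omega_{(1,1)}=\hat\omega_{(1,-1)}(1+o_P(1))$. But $\omega_{(1,1)}=3$ and $\omega_{(1,-1)}=1$, so consistency fails at one of these points at least.

## 6 Conclusion

Both the growing-threshold theory and the bootstrap theory follow from (1) and convexity. Adjusting for $\theta(X)$ suffices for the average curve $\mu$. Estimating $\omega_{x^\star}$ also requires the tail model to hold given $X$.

## Appendix A: Consistency and bootstrap asymptotics

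### A.1 Bootstrap

Let $\hat\omega^*$ be the estimate computed from a resample, and let $P^*$ denote probability given the data. The percentile bound $\hat\zeta_\alpha$ is the smallest $y$ with $P^*(\hat\omega^*\le y)\ge1-\alpha$. This is the verbal definition in [B]. The display there subtracts $\hat\omega$ without adding it back, which we treat as a misprint.

Assumption F below splits the sample in two. We cover both ways of resampling: *within halves*, which is what the argument in [B] analyses, and *pooled*, where $n$ draws from the whole sample are split afterwards.

### A.2 Assumptions and the first step

Assumptions A–H are those of [B].

**A.** Assumptions 1, 2 and 4 hold.

**B.** $Y$ and $X$ have finite second moments, and $(X,T)$ satisfies the Grenander conditions.

**C.** Conditions R1–R3 of Chernozhukov (2005) hold for the upper tail. We use only the following part of them. The set $\mathcal X$ is compact, $\mathbb EXX^\top$ is nonsingular, and the $(1-v)$-quantile $Q(v\mid x)$ of $T$ given $X=x$ is linear in $x$ for small $v$. Moreover,
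$$-\partial_vQ(v\mid x)\sim\kappa(x)e(v)\quad\text{as }v\downarrow0,\text{ uniformly in }x,$$
where $e>0$ is regularly varying with some index $\rho$ and $\kappa>0$ is continuous. (This is R3 combined with F1, and $\kappa$ is a power of the function $K$ in R1.)

**D.** The functions $\tau(\cdot),\alpha(\cdot),\beta(\cdot)$ are linear, $\sigma$ and $\xi$ are constant, and the linear procedure is used.

**E.** The estimator $\hat\omega_{x^\star}$ is consistent.

**F.** Step 1 uses the first $\lfloor n/2\rfloor$ observations, and Step 2 uses the others.

**G.** The set $S$ is formed with the true threshold.

**H.** The matrix $\mathbb EXX^\top$ is nonsingular. The conditional density $f(\cdot\mid x)$ of $T-\tau^\top X$ is bounded below by a positive constant near $0$. It is bounded above by $G(x)$, where $\mathbb E[(1+G(X))|X|^2]<\infty$. (Here [B] misprints $Y$ for $T$.)

When $q=q_n\to1$, the coefficients in D depend on the level, and we write $\tau_n,\alpha_n,\beta_n$. Put $k=np$ and $a_n=p\,e(p)$. By C and F1,
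$$-a_n^{-1}\,\partial_v\big[Q(vp\mid x)\big]\to\kappa(x)v^\rho\quad\text{uniformly in }x\in\mathcal X,\ v\in[1/4,2]. \tag{2}$$

Now fix a small $v_0$ and put $c_n=\int_p^{v_0}e$. Integrating C gives $\tau_n^\top x-Q(v_0\mid x)\asymp c_n$. The function $Q(v_0\mid\cdot)$ is bounded, $\tau_n^\top x\to\tau_R=\infty$, and $c_n\ge\int_p^{2p}e\asymp a_n$. Therefore
$$\tau_n^\top x\asymp c_n\to\infty\ \text{ uniformly in }x,\qquad a_n=O(c_n). \tag{3}$$

**Lemma A.1.** *Let $w$ be admissible, let $\tau^\top x$ be the conditional $q$-quantile, and let $\hat\tau_w$ minimize $P_wh_q(T-b^\top X)$. Consider two cases.*

- *Case I: C holds, $p\to0$ and $np\to\infty$. Put $e_n=e(p)$ and $\lambda=1/\kappa$.*
- *Case II: $q$ is fixed, H holds, and each $f(\cdot\mid x)$ is continuous at $0$. Put $e_n=1$ and $\lambda(x)=f(0\mid x)$.*

*In both cases, with $J=\mathbb E[\lambda(X)XX^\top]$ and $h=e_n\sqrt{p/n}$,*
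$$\hat\tau_w-\tau=e_nJ^{-1}P_w\big[X(\mathbf 1\{T>\tau^\top X\}-p)\big]+o_P(h)=O_P(h).$$

In Case I we have $h=a_n/\sqrt k$, so (3) gives
$$\eta:=\max_{x\in\mathcal X}\left|\frac{\hat\tau^\top x}{\tau_n^\top x}-1\right|=O_P\Big(\frac{a_n}{c_n\sqrt k}\Big)=o_P(1). \tag{4}$$

### A.3 Consistency

We understand consistency of an estimated function in the uniform sense. Thus $\hat\theta\to\theta$ uniformly on $\mathcal X$, and $(\hat\alpha,\hat\beta)\to(\alpha,\beta)$ uniformly on a compact set that contains $\theta(\mathcal X)$ and, with probability tending to one, $\hat\theta(\mathcal X)$. Both limits are in probability.

**Theorem A.1** (Theorem D.1 of [B]). *Assume A. Let $\mathcal X$ be compact, let $\theta,\alpha,\beta$ be continuous and consistently estimated, and let $T$ given $T>\tau(x)$, $X=x$ follow $GPD(\theta(x))$. Suppose also that, as $t\to\tau_R$:*

- *(a1) the equivalences in Assumptions 2 and 4 are uniform;*
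- *(a2) $\mathbb E|m(t,X)|=O(|\mathbb E\,m(t,X)|)$, which holds for instance if $m(t,\cdot)$ has one sign.*

*Then $\hat\mu(t)\overset P\to\tilde\mu(t):=\mathbb E[\alpha(\theta(X))+\beta(\theta(X))t]$ for every $t$, and $\tilde\mu(t)\sim\mu(t)$ as $t\to\tau_R$.*

For the second result, vectors are indexed by $S$ and $\|\cdot\|$ is the Euclidean norm. Let $\bar T$ be the mean of $T_i$ over $S$, and put $D^2=\sum_{i\in S}(T_i-\bar T)^2$.

**Theorem A.2** (Theorem D.2 of [B]). *Assume A–D, $q_n\to1$ and $n(1-q_n)\to\infty$. Suppose also that:*

- *(b1) the linear tail model holds given $X$: we have $m=\ell+r$, where $\ell(t,x)=(\alpha_n+\beta_nt)\,\tau_n^\top x$ for all large $n$ and $\sup_x|r(t,x)|=o(t)$;*
- *(b2) $\operatorname{Var}(Y\mid T=t,X=x)$ is bounded over $x$ and large $t$;*
- *(b3) either $\|T\|=O_P(D)$, or else $r(t,\cdot)=0$ for large $t$ and $D\overset P\to\infty$.*

*Then $\hat\omega_{x^\star}\overset P\to\omega_{x^\star}$.*

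The first alternative in (b3) says that the two regressors of Step 2 do not become collinear. It is a Grenander condition, as in B, imposed on the exceedances. The second alternative also admits light-tailed treatments.

**Proof of Theorem A.1.** By uniform consistency and uniform continuity, removing the hats changes the summands of $\hat\mu(t)$ by a uniform $o_P(1)$. The law of large numbers then gives $\hat\mu(t)\overset P\to\tilde\mu(t)$.

By compactness, $\max_x\tau(x)<\tau_R$. For $t$ between these two numbers, the density of $T$ at $t$ given $X$ is $p$ times a GPD density. It is therefore a positive function of $\theta(X)$, and it cancels from Bayes' formula:
$$g(t,\theta(X))=\mathbb E[m(t,X)\mid\theta(X)].$$
So $g(t,\theta(X))$ has mean $\bar m(t):=\mathbb E\,m(t,X)$, and its absolute mean is at most $\mathbb E|m(t,X)|$. By (a1) and then (a2),
$$|\mu(t)-\bar m(t)|+|\tilde\mu(t)-\bar m(t)|\le o(1)\,\mathbb E|m(t,X)|=o(|\bar m(t)|).\qquad\square$$

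**Proof of Theorem A.2.** We work on events whose probability tends to one. By (3) and (4), $\min_{i\in S}T_i\overset P\to\infty$.

*The spread of the exceedances.* Write $T_i=Q(U_i\mid X_i)$, with $U_i$ uniform and independent of $X_i$. Since $\hat\tau-\tau_n=o_P(a_n)$, (2) gives
$$\{i:U_i\le p/2\}\subseteq S\subseteq\{i:U_i\le2p\}.$$
In particular $|S|=O_P(k)$. Let $c$ be a median of $Q(p/3\mid X)$, so that $c=O(c_n)$. Consider two subsets of $S$.

- If $p/3\le U_i\le p/2$ and $Q(p/3\mid X_i)\le c$, then $T_i\le c$.
- If $U_i\le p/4$ and $Q(p/3\mid X_i)\ge c$, then $T_i\ge c+\delta a_n$ for a fixed $\delta>0$, by (2).

Each event has probability at least $p/12$, so each subset has at least $k/13$ members. Hence both $\bar T-c$ and $c+\delta a_n-\bar T$ are at most $D\sqrt{13/k}$. Adding these two bounds, and using the first in $\|T\|\le D+|S|^{1/2}\bar T$, gives
$$a_n\sqrt k=O_P(D),\qquad \|T\|=O_P(D+c_n\sqrt k). \tag{5}$$
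With (4), this yields $\eta\|T\|=O_P(\eta D+a_n)=o_P(D)$.

*The least squares error.* Write $Y_i=\hat s_i(\alpha_n+\beta_nT_i)+b_i+\varepsilon_i$, where
$$\varepsilon_i=Y_i-m(T_i,X_i),\qquad b_i=\Big(1-\frac{\hat s_i}{\tau_n^\top X_i}\Big)\ell(T_i,X_i)+r(T_i,X_i).$$
The fixed function $\ell$ satisfies $|\ell(t,x)|\le Ct$ for $t\ge1$. Under either alternative in (b3), we have $\|r\|=o_P(D)$ and $D\overset P\to\infty$. Thus $\|b\|\le C\eta\|T\|+\|r\|=o_P(D)$.

Let $v$ be the component of the vector $(\hat s_iT_i)$ orthogonal to $(\hat s_i)$. Then $v_i=\hat s_i(T_i-t_0)$ for some number $t_0$, so $\|v\|\ge D\min_i\hat s_i$. Also
$$\hat\beta-\beta_n=\langle v,b+\varepsilon\rangle/\|v\|^2 .$$
Given all pairs $(X_i,T_i)$, the variable $\langle v,\varepsilon\rangle/\|v\|$ is centred and has bounded variance, by (b2). The Cauchy–Schwarz inequality, (3) and (4) now give
$$|\hat\beta-\beta_n|\,\hat\tau^\top x^\star\le\frac{\hat\tau^\top x^\star}{\min_i\hat s_i}\cdot\frac{\|b\|+O_P(1)}{D}=o_P(1).$$

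*The target.* Averaging the increments of $\mu_{x^\star}$ gives $\omega_{x^\star}=\lim_j\mu_{x^\star}(j)/j$. By Assumption 2 and (b1), this limit equals $\beta_n\tau_n^\top x^\star$. So $\beta_n\hat\tau^\top x^\star\overset P\to\omega_{x^\star}$ by (4), and the last display completes the proof. $\square$

### A.4 Correctness of the bootstrap

Here $q$ is fixed. Put $s=\tau^\top X$, $I=\mathbf 1\{T>s\}$ and $z=(1,T)^\top$. The population version of Step 2 is
$$A=\mathbb E[Is^2zz^\top],\qquad \gamma=(\alpha_0,\beta_0)^\top=A^{-1}\mathbb E[IszY],\qquad \varepsilon=Y-sz^\top\gamma,$$
so that $\mathbb E[Isz\varepsilon]=0$. With $B=\mathbb E[Iz(\varepsilon-sz^\top\gamma)X^\top]$ and $u=(\tau^\top x^\star)A^{-1}(0,1)^\top$, define the centred variables
$$\psi_1=(B^\top u+\beta_0x^\star)^\top J^{-1}X(I-p),\qquad \psi_2=Is\varepsilon\,u^\top z .$$
Put $V=2\,\mathbb E(\psi_1^2+\psi_2^2)$ and $V_0=\mathbb E(\psi_1+\psi_2)^2\le V$.

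**Theorem A.3** (Theorem D.3 of [B]). *Assume D–H. Suppose also that:*

- *(c1) each $f(\cdot\mid x)$ is continuous at $0$;*
- *(c2) $\tau\ne0$, $\mathbb E[I(Y^2+|X|^2T^2)]<\infty$ and $\mathbb E[Is^2\varepsilon^2|z|^2]<\infty$;*
- *(c3) $V>0$.*

*With resampling within halves, $P(\omega_{x^\star}\le\hat\zeta_\alpha)\to1-\alpha$ for every $\alpha\in(0,1)$. With pooled resampling, the limit is $\Phi\big(\sqrt{V/V_0}\,\Phi^{-1}(1-\alpha)\big)$, which is at least $1-\alpha$ when $\alpha\le1/2$.*

Here $\Phi$ is the standard normal distribution function. The matrix $A$ is invertible because $P(s\ne0)>0$ and $T$ has a conditional density. Finite fourth moments of $I\cdot(Y,X,TX)$ imply the moment conditions in (c2). The exact GPD tail assumed in [B] is not needed.

**Proof.** Run Step 1 with admissible weights $w$ and Step 2 with admissible weights $w'$. Put $\Delta=\hat\tau_w-\tau$ and $\hat s=s+X^\top\Delta$. The normal equations of Step 2 can be written as
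$$P_{w'}[I\hat s^2zz^\top]\,(\hat\gamma-\gamma)=P_{w'}[Isz\varepsilon]+P_{w'}[Iz(\varepsilon-\hat sz^\top\gamma)X^\top]\,\Delta .$$
Lemma A.1 gives $\Delta=O_P(n^{-1/2})$, and (1) gives $P_{w'}[Isz\varepsilon]=O_P(n^{-1/2})$. The two matrices are polynomials in $\Delta$ whose coefficients are weighted averages of integrable functions. They therefore converge in probability to $A$ and $B$. Solving for $\hat\gamma$, inserting the expansion of $\Delta$, and multiplying out $\hat\beta\,\hat\tau_w^\top x^\star$, we obtain
$$\hat\beta\,\hat\tau_w^\top x^\star=\beta_0\tau^\top x^\star+P_w\psi_1+P_{w'}\psi_2+o_P(n^{-1/2}). \tag{6}$$

First take uniform weights on the two halves. Then (6) and E give $\beta_0\tau^\top x^\star=\omega_{x^\star}$.

Next take the bootstrap weights. Given the data, $P_w\psi_1$ and $P_{w'}\psi_2$ are independent resampled means of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ draws. Let $M_n$ be the conditional expectation of their sum. By Markov's inequality, the remainder in (6) is also negligible under $P^*$, in probability. So by F3, the conditional law of $\sqrt n(\hat\omega^*-\omega_{x^\star}-M_n)$ tends to $N(0,V)$. Since $V>0$, its quantiles converge too:
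$$\sqrt n(\hat\zeta_\alpha-\omega_{x^\star})=\sqrt n\,M_n+\sqrt V\,\Phi^{-1}(1-\alpha)+o_P(1).$$

Within halves, $M_n$ is the mean of $\psi_1$ over the first half plus the mean of $\psi_2$ over the second, so $\sqrt nM_n\to N(0,V)$. Under pooling, $M_n$ is the full-sample mean of $\psi_1+\psi_2$, so $\sqrt nM_n\to N(0,V_0)$.

Finally, $V_0>0$. Otherwise $\psi_1$ would vanish on $\{I=0\}$, which has probability $q$ given $X$. This would force $\psi_1=\psi_2=0$, contrary to (c3). Both limits follow. $\square$

## Appendix B: Proof of Lemma A.1

Put $R=T-\tau^\top X$ and $F_n(y\mid x)=\sqrt{n/p}\,\{p-P(R>hy\mid X=x)\}$. Fix $u\in\mathbb R^d$. We claim that, for $|y|\le|u^\top x|$ and large $n$,
$$F_n(y\mid x)\to\lambda(x)y,\qquad |F_n(y\mid x)|\le G(x)|y|, \tag{7}$$
where $G$ is a constant in Case I.

In Case II this is immediate from $F_n(y\mid x)=h^{-1}\int_0^{hy}f(r\mid x)\,dr$. In Case I, $y$ is bounded and $h=o(a_n)$. By (2), $\tau^\top x+hy=Q(vp\mid x)$ for some $v$ that tends to $1$ uniformly. The mean value theorem gives $hy=(1-v)a_n\kappa(x)(1+o(1))$. Hence $F_n(y\mid x)=\sqrt k(1-v)=\lambda(x)y(1+o(1))$ uniformly, which proves (7).

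Since $(R-y)_+-R_+=-\int_0^y\mathbf 1\{R>r\}\,dr$, the rescaled loss is
$$L_n(u):=h^{-1}\sqrt{n/p}\;P_w\big[h_q(R-hu^\top X)-h_q(R)\big]=K_n(u)-u^\top Z_n,$$
where
$$Z_n=\sqrt{n/p}\;P_w\big[X(\mathbf 1\{R>0\}-p)\big],\qquad K_n(u)=\sqrt{n/p}\;P_w\int_0^{u^\top X}\big(\mathbf 1\{R>0\}-\mathbf 1\{R>hy\}\big)\,dy .$$

By (1), $Z_n=O_P(1)$. By (7) and dominated convergence,
$$\mathbb EK_n(u)=\mathbb E\int_0^{u^\top X}F_n(y\mid X)\,dy\to\tfrac12u^\top Ju .$$
By (1) again,
$$\operatorname{Var}K_n(u)\le C\,\mathbb E\Big[(u^\top X)^2\cdot p^{-1}P\big(|R|\le h|u^\top X|\ \big|\ X\big)\Big].$$
By (7), the second factor is at most $2G(X)|u^\top X|/\sqrt{np}$, which tends to zero. This factor is also bounded by a constant, because $X$ is bounded in Case I and $p$ is fixed in Case II. So the variance tends to zero.

The function $K_n$ is convex, so by F2 it converges to $\frac12u^\top Ju$ uniformly on compact sets, in probability. The matrix $J$ is positive definite because $\lambda$ is bounded away from zero. Put $u_n=J^{-1}Z_n=O_P(1)$. For each $\delta>0$,
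$$L_n(u_n+v)-L_n(u_n)=\tfrac12v^\top Jv+o_P(1)\quad\text{uniformly over }|v|=\delta .$$
With probability tending to one, this difference is positive on the whole sphere. By convexity, every minimizer of $L_n$ then lies within $\delta$ of $u_n$. Since $(\hat\tau_w-\tau)/h$ is a minimizer, the lemma follows. $\square$

## Appendix C: The added conditions cannot be deleted

These examples are not used in the proofs. Each satisfies the printed assumptions of the corresponding theorem in [B] and violates its conclusion. We do not claim that the added conditions are the weakest possible. Below, $E$ is standard exponential and $N$ is standard normal, independent of each other and of $X$.

**Conditions (a1) and (a2).** Let $T=X+E$. Any pointwise limit of $\hat\mu$ is affine in $t$, so it suffices that $\mu$ is not equivalent to an affine function.

- For (a1), take $X$ uniform on $[0,1]$ and $Y(t)=t+t^4Xe^{-tX}$. Then $m(t,x)\sim t$ for every $x$, but $\mu(t)\sim t^2$.
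- For (a2), take $X$ uniform on $[-2,-1]\cup[1,2]$ and $Y(t)=Xt+\sqrt{|t|}$. Then $m(t,x)\sim xt$ uniformly, but $\mu(t)=\sqrt{|t|}$.

**Condition (b1).** See Section 5. There $a_n\asymp c_n$, so (b3) holds by (5).

**Conditions (b2) and (b3).** Let $X=1$, so that $\hat\omega$ is the ordinary least squares slope on $S$. In each case $\omega=1$. We use the fact that the excesses of an exponential sample over one of its order statistics are i.i.d. exponential.

- For (b2), take $T=E$, $Y(t)=t+e^{t/4}N$ and $k=\log n$. Given the treatments, $\hat\omega-1$ is normal with variance at least $e^{\hat\tau/2}/D^2$. This diverges, since $D^2=O_P(k)$ and $\hat\tau=\log(n/k)+o_P(1)$.
- For (b3) with an exact model, take $T=\sqrt E$, $Y(t)=t+N$ and $k=\sqrt{\log n}$. The conditional variance is $D^{-2}$, and $D^2=O_P(k/\log n)=o_P(1)$.
- For (b3) with $D\to\infty$, take $T=E$, $Y(t)=t+\cos2\pi t$ and $p=e^{-\lfloor(\log n)/2\rfloor}$. Then $\hat\tau$ is an integer up to $o_P(1)$, so $\hat\omega\overset P\to1+\operatorname{Cov}(E,\cos2\pi E)=1-8\pi^2/(1+4\pi^2)^2$.

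In the remaining examples $p=e^{-1}$, $\omega_{x^\star}=1$, and either resampling scheme may be used. We use the bound
$$P(1\le\hat\zeta_\alpha)\le P\{P^*(\hat\omega^*\ge1)\ge\alpha\}\le P(\hat\omega^*\ge1)/\alpha. \tag{8}$$

**Condition (c1).** Let $X$ equal $(1,0)$ or $(0,1)$ with equal probabilities. Put $T=\min(E,2E-1)$ in the first group and $T=E$ in the second. Let $Y(t)=t$ and $x^\star=(1,0)$. The exceedances have the same law in both groups, so for any admissible weights
$$\hat\omega-1=(\hat\tau_1/\hat\tau_2-1)\big(\tfrac12+o_P(1)\big).$$
The coordinates $\hat\tau_j$ are sample quantiles within groups, and these commute with increasing maps. Apply Lemma A.1 and F3 to $E$. It follows that $P^*(\hat\omega^*\ge1)$ converges in law to $\pi(Z)$, where
$$\pi(z)=P\big(z+Z'\in\{y:y_2\le\min(y_1,2y_1)\}\big)$$
and $Z,Z'$ are centred nondegenerate normal vectors. The function $\pi$ is continuous and is below $1/2$ on the closed half-plane $z_2\ge z_1$. Hence $P(\pi(Z)\ge1/2)<1/2$, and by (8) coverage fails at $\alpha=1/2$. This is an instance of the problem of regions of Efron and Tibshirani (1998).

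**Condition (c2).** We adapt Feller's (1945) unfavourable fair game. Let $X=1$, $T=E$ and $Y(t)=t+(H-1)\mathbf 1\{3<t<4\}$. Here $H\ge0$ is independent of $T$, has mean one, and satisfies $P(H>y)\sim1/(y\log^2y)$.

With probability tending to one, all $H_i$ are at most $n/\log n$. Truncated at that level, $H$ has mean $1-(1+o(1))/\log n$ and variance $O(n/\log^3n)$. So (1) gives
$$P_w[\varphi(T)(H-1)]=-\big(\mathbb E\varphi(T)+o_P(1)\big)/\log n$$
for bounded $\varphi$. The mean of the exceedances tends to $2$, which is below $3$. Therefore both $\hat\omega$ and $\hat\omega^*$ equal $1-(c+o_P(1))/\log n$ for some $c>0$. By (8), the coverage tends to zero.

**Condition (c3).** Take $X=(1,W)$ as in Section 5, $T=t_0-1+E$ with $t_0\in(0,1)$, $Y(t)=t$ and $x^\star=(1,0)$. Put $\delta=\hat\tau_2/\hat\tau_1$, and let $\chi$ be the weighted least squares slope of $WT$ on $T$ over $S$. The normal equations give
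$$\hat\omega-1=-\delta\big(\delta/3+\chi+o_P(n^{-1/2})\big).$$
Thus $\hat\omega^*\ge1$ requires $|\hat\tau_2^*|\le3t_0|\chi^*|+o_P(n^{-1/2})$. Here $\sqrt n\,\hat\tau_2^*$ has a nondegenerate normal limit that does not depend on $t_0$, and $\sqrt n\,\chi^*$ is tight uniformly in $t_0$. By (8), the limiting coverage is arbitrarily small for small $t_0$.
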